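# The Null Distribution of a Temporal Homogeneity Test for High-dimensional Longitudinal Data with Five or More Subjects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhong and Li (2016) test whether the mean of a $p$-dimensional response, recorded on $n$ subjects at $T$ times, is constant in time. Their statistic is a maximum of $T-1$ studentized U-statistics. Under an eigenvalue condition, they state a Gumbel limit at the scale $\sqrt{2\log T}$ as $n,p,T\to\infty$. We show that this condition cannot hold, and we find the actual null distribution. As $T\to\infty$, one explicit formula applies to every $n\ge5$ and $p\ge1$, fixed or diverging. The limit is Fréchet for fixed $n$ and Gumbel for diverging $n$, and the classical Darling–Erdős constants require $n/\log\log T\to\infty$. The result needs only fourth moments and allows nonstationary data with long memory. The bound $n\ge5$ and the admissible decay exponent of the temporal covariances are both sharp. We also obtain the null distribution under a mixture model.

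## 1. Introduction

In functional magnetic resonance imaging and in time-course genomics, a long vector of responses is recorded many times on each of a few subjects. The responses are dependent across both coordinates and time. Let $X_{it}\in\mathbb R^p$ be the measurement on subject $i=1,\dots,n$ at time $t=1,\dots,T$, with mean $\mu_t$. We consider testing
$$
H_0:\ \mu_1=\cdots=\mu_T\qquad\text{vs.}\qquad H_1:\ \mu_t\ne\mu_{t+1}\ \text{for some }t. \tag{1.1}
$$

Building on the two-sample test of Chen and Qin (2010), Zhong and Li (2016) proposed to maximize a studentized U-statistic over all splits of the time axis. We call this paper ZL and its statistic $\hat{\mathscr M}$. (A revised version appeared as Zhong, Li and Kokoszka (2021); our comparisons refer to the 2016 text.) Theorem 3(ii) of ZL states that, under $H_0$ and as $n,p,T\to\infty$,
$$
P\big(\hat{\mathscr M}\le\sqrt{2\log T-\log\log T+x}\,\big)\to\exp\{-(2\sqrt\pi)^{-1}e^{-x/2}\}, \tag{1.2}
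$$
provided the correlation matrix of the $T-1$ statistics has bounded eigenvalues.

Three lines of work bear on this problem. The first goes back to Darling and Erdős (1956), who studied maxima of standardized partial sums through the Ornstein–Uhlenbeck process. Chan, Horváth and Hušková (2013) obtained such limits for panel data. Wang, Zhou, Liu and Feng (2026) obtained one for a trimmed quadratic CUSUM statistic of a single stationary sub-Gaussian series, with $p\to\infty$ and at least stretched-exponential decay of dependence. The second line approximates maxima of general degenerate U-statistics by Gaussian or Gaussian chaos maxima (Imai and Koike, 2025; Cai and Hu, 2026). In our setting these results need $n$ to exceed a power of $\log T$, and the approximating law depends on the unknown covariances. The third line gives Student limits for a single high-dimensional statistic when $n$ is fixed (Székely and Rizzo, 2013; Li, 2022). Maxima of Student fields were studied by Worsley (1994) for smooth sample paths, whereas the paths here are Brownian. None of these results gives the limit law of $\hat{\mathscr M}$.

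In this paper we prove that, under $H_0$,
$$
P(\hat{\mathscr M}\le u)=\exp\{-\log T/J_\nu(u)\}+o(1)\quad\text{uniformly in }u>0,
$$
where $\nu=n(n-3)/2$ and $J_\nu$ is the elementary integral (2.3).

This result differs from (1.2) in several ways. First, it corrects the scale. The eigenvalue condition behind (1.2) fails for every covariance structure, and under our conditions the probability in (1.2) tends to one. Second, neither $n$ nor $p$ has to diverge. For fixed $n$ the variance estimators are inconsistent, and their occasional small values determine the maximum. Finally, four moments replace eight, and temporal covariances may decay like $k^{-b}$ in the lag $k$ for any $b>1/2$, where ZL need $b>1$. The formula can fail if $n=4$ or $b<1/2$.

Section 2 presents the statistic, its null distribution and the resulting test. Section 3 treats the mixture model, and Section 4 discusses limitations. All proofs are in the Appendix.

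## 2. Temporal Homogeneity Test

### 2.1. Testing Statistic

We use the factor model of ZL,
$$
X_{it}=\mu_t+\Gamma_tZ_i, \tag{2.1}
$$
where $\Gamma_t$ is a $p\times m$ matrix and the $Z_i=(z_{i1},\dots,z_{im})'$ are i.i.d. with mean zero and covariance $I_m$. Put $\Xi_{rs}=\Gamma_r\Gamma_s'$, $\Sigma_t=\Xi_{tt}$ and $N=n(n-1)/2$. We write $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Euclidean, Frobenius and operator norms.

For $1\le t<T$, define
$$
H_{ij}(t)=\frac1{t(T-t)}\sum_{r\le t<s}(X_{ir}-X_{is})'(X_{jr}-X_{js}).
$$
With the argument $t$ suppressed on the right, the statistics of ZL are
$$
\hat M_t=\frac1N\sum_{i<j}H_{ij},\qquad
\hat\sigma_t^2=\frac{\sum^*H_{ij}(H_{ij}-H_{ik}-H_{kj}+H_{kl})}{N\,n(n-1)(n-2)(n-3)},\qquad
\hat{\mathscr M}=\max_{1\le t<T}\frac{\hat M_t}{\hat\sigma_t}, \tag{2.2}
$$
where $\sum^*$ runs over distinct $i,j,k,l$. The mean of $\hat M_t$ is $M_t=\{t(T-t)\}^{-1}\sum_{r\le t<s}|\mu_r-\mu_s|^2$. Under $H_0$ we have $H_{ij}(t)=Z_i'A_tZ_j$, where
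$$
A_t=\frac1{t(T-t)}\sum_{r\le t<s}(\Gamma_r-\Gamma_s)'(\Gamma_r-\Gamma_s),
$$
and $\hat M_t$ has variance $\sigma_t^2=\|A_t\|_F^2/N$.

The ratio $\hat M_t/\hat\sigma_t$ has exactly the form of a Student statistic. Regard $H(t)=(H_{ij}(t))_{i<j}$ as a vector in $\mathbb R^N$. Let $w^0=N^{-1/2}(1,\dots,1)'$, and let $\Pi$ be the orthogonal projection onto the complement of the arrays $(a_i+a_j)_{i<j}$. This projection is the U-centering of Székely and Rizzo (2014). It satisfies $\Pi w^0=0$ and has rank
$$
\nu=N-n=n(n-3)/2.
$$

**Proposition 1.** *For $n\ge4$, $\hat M_t=N^{-1/2}\langle w^0,H(t)\rangle$ and $\hat\sigma_t^2=|\Pi H(t)|^2/(N\nu)$.*

The next proposition concerns the null correlation matrix $R$ of $(\hat M_1,\dots,\hat M_{T-1})$.

**Proposition 2.** *Under (2.1), if all $\sigma_t>0$, then $R_{st}\ge\min(s,T-s)\min(t,T-t)/T^2$. Consequently $\lambda_{\max}(R)\ge(T-1)/12$.*

The entrywise bound passes to limits in $n$ and $p$. Hence the bounded eigenvalue hypothesis in Theorem 3(ii) of ZL cannot hold as $T\to\infty$. Part (i) of that theorem, which concerns fixed $T$, is not affected.

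### 2.2. Asymptotic Distribution of the Test Statistic

All limits are taken as $T\to\infty$. The quantities $n,p,m,\Gamma_t$ and the law of $Z_i$ may depend on $T$, while $K<\infty$ and $\gamma\in(0,1/2]$ are fixed. We need three conditions.

**(A1).** $E(a'Z_i)^4\le K|a|^4$ for all $a\in\mathbb R^m$.

**(A2).** There are $\varsigma>0$ and $\phi\ge0$, possibly depending on $T$, such that $\|\Sigma_t\|_F\ge\varsigma$ and $\|\Xi_{rs}\|_F^2\le\varsigma^2\phi(|r-s|)$ for all $r,s,t$, and
$$
\sum_{k=0}^{T-1}\phi(k)\le K,\qquad \sum_{k=0}^{t-1}\phi^{1/2}(k)\le Kt^{1/2-\gamma}\quad(1\le t\le T).
$$

**(A3).** Either $n\ge(\log T)^{27}$, or the components of $Z_i$ are independent and one of the following holds:

- (a) $n\to\infty$, at any rate;
- (b) $\operatorname{tr}(A_t^4)=o\{\operatorname{tr}^2(A_t^2)\}$ whenever $t$ or $T-t$ is held fixed;
- (c) the components have log-concave densities.

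Condition (A1) follows from the moment factorization assumed in ZL, and uses it only up to order four.

Condition (C2) of ZL requires $\sum_k\phi^{1/2}(k)<\infty$. It implies (A2) with $\gamma=1/2$ when the norms $\|\Sigma_t\|_F$ are of a common order, which their proof also uses. Condition (A2) assumes neither stationarity nor any rate for the tail of $\sum_k\phi(k)$.

The first option in (A3) covers the model of ZL whenever $T$ grows polynomially in $n$; we have not optimized the exponent. The other options impose no relation between the growth rates of $n$, $p$ and $T$. Option (b) is condition (C1) of ZL, needed here only at the two ends of the series. Gaussian data satisfy (A1) and (A3) for all $n$ and $p$.

Let $c_\nu=\Gamma\{(\nu+1)/2\}/\{\sqrt{\nu\pi}\,\Gamma(\nu/2)\}$, and define
$$
J_\nu(u)=\frac{\nu-1}{\nu c_\nu}\int_0^u\Big(1+\frac{y^2}\nu\Big)^{(\nu-3)/2}dy. \tag{2.3}
$$

**Theorem 1.** *Assume (2.1), (A1)–(A3) and $H_0$, with $n\ge5$ and $p\ge1$. As $T\to\infty$, all the $\hat\sigma_t$ are positive with probability tending to one, and*
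$$
\sup_{u>0}\Big|P(\hat{\mathscr M}\le u)-\exp\Big\{-\frac{\log T}{J_\nu(u)}\Big\}\Big|\to0. \tag{2.4}
$$

The approximation involves only $n$ and $T$. It contains the following limit laws.

**Corollary 1.** *Assume the conditions of Theorem 1.*

*(i) If $n$ is fixed and $\kappa_\nu=\frac{\nu-2}{\nu-1}c_\nu\nu^{(\nu-1)/2}$, then for $x>0$,*
$$
P\{\hat{\mathscr M}\le x(\kappa_\nu\log T)^{1/(\nu-2)}\}\to\exp(-x^{-(\nu-2)}).
$$

*(ii) If $n\to\infty$, $b_T=J_\nu^{-1}(\log T)$ and $a_T=b_T/(1+b_T^2/\nu)$, then*
$$
P\{a_T(\hat{\mathscr M}-b_T)\le x\}\to\exp(-e^{-x}).
$$

*(iii) If $n\to\infty$ and $(\log\log T)/n\to\xi\in[0,\infty]$, then*
$$
P\big(\hat{\mathscr M}\le\sqrt{2\log\log T+\log\log\log T+x}\,\big)\to\exp\{-\pi^{-1/2}e^{2\xi^2-x/2}\},
$$
*where the limit is zero if $\xi=\infty$.*

The case $\xi=0$ is the classical Darling–Erdős law for a one-sided statistic, with contributions from both ends of the series.

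### 2.3. Size, Power and Sharpness

For $\alpha\in(0,1)$, let $u_\alpha$ solve $J_\nu(u_\alpha)=-\log T/\log(1-\alpha)$. We reject $H_0$ when $\hat{\mathscr M}>u_\alpha$. Put $\vartheta=\max_tM_t/\sigma_t$.

**Corollary 2.** *Assume (2.1), (A1)–(A3) and $n\ge5$.*

*(i) Under $H_0$, the rejection probability of this test tends to $\alpha$, while that of the test based on (1.2) tends to zero.*

*(ii) The power tends to one if $\vartheta/u_\alpha\to\infty$. If $n\to\infty$, it suffices that $\liminf\vartheta/u_\alpha>1$.*

For example, when $\xi<\infty$ in Corollary 1(iii), a standardized signal of size $(1+\epsilon)\sqrt{2\log\log T}$ is detected. The critical value of ZL is asymptotic to $\sqrt{2\log T}$.

To examine the conditions, consider Gaussian data with
$$
\Xi_{rs}=(1+|r-s|)^{-b}I_p. \tag{2.5}
$$
Theorem 1 applies for every $b>1/2$, whereas (C2) of ZL requires $b>1$.

**Proposition 3.** *(i) For $n=4$, (2.4) fails for i.i.d. standard normal data if $p$ grows fast enough. (ii) For every $b\in(0,1/2)$, (2.4) fails under (2.5) if $n$ and $p$ grow fast enough.*

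## 3. An Extension to Mixture Models

ZL also allow the subjects to belong to unobserved groups. The model is
$$
X_{it}=\mu_{k_i,t}+\Gamma_tZ_i, \tag{3.1}
$$
where $k_i$ is the group label of subject $i$. The null hypothesis $H_0^*$ is that $\mu_{k,t}$ is constant in $t$ for each group $k$. For this problem ZL propose
$$
\tilde{\mathscr M}=\max_{1\le t<T}\hat M_t/\tilde\sigma_t,\qquad \tilde\sigma_t^2=N^{-2}\sum_{i<j}H_{ij}^2(t),
$$
and study it by simulation. Its null distribution is as follows, and here four subjects suffice.

**Theorem 2.** *Assume (3.1), (A1)–(A3) and $H_0^*$, with $n\ge4$. Then (2.4) holds with $\nu$ replaced by $N-1$ and $\hat{\mathscr M}$ replaced by*
$$
\tilde{\mathscr M}\,\{(N-1)/(N-\tilde{\mathscr M}^2)\}^{1/2}.
$$

No condition is placed on the number of groups or on the labels.

## 4. Discussion

The calibration (2.4) needs neither resampling nor estimation of the dependence, and it treats fixed and diverging $n$ together. It is an asymptotic result in $T$. We give no rate of convergence and no numerical study, and approximations of Darling–Erdős type are known to converge slowly.

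Three cases are not covered: the boundary exponent $b=1/2$ in (2.5), covariance norms $\|\Sigma_t\|_F$ of different orders, and dependent components of $Z_i$ when $n<(\log T)^{27}$. We also do not address the estimation of change-points.

## Appendix: Technical Details

Constants $C,c>0$ do not depend on $T,n,p$ or $m$, and $T$ is taken sufficiently large. By rescaling, we assume $\varsigma=1$. Put $L=\log T$ and $\bar A_t=A_t/\|A_t\|_F$. Reversing time preserves the assumptions and exchanges the splits $t$ and $T-t$. We therefore state estimates for $t\le T/2$ and use them on both halves.

### A.1. Proofs of Propositions 1 and 2

By relabeling indices, $N\hat\sigma_t^2$ is the average of $\frac14(H_{ij}-H_{il}-H_{kj}+H_{kl})^2$ over distinct $i,j,k,l$. This average is unchanged when $a_i+a_j$ is added to $H_{ij}$. We may thus assume $H=\Pi H$, which means that all row sums of the symmetric array vanish.

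Put $S=2|H|^2$. Then
$$
\sum\nolimits^*H_{ij}^2=(n-2)(n-3)S,\qquad \sum\nolimits^*H_{ij}H_{ik}=-(n-3)S,\qquad \sum\nolimits^*H_{ij}H_{kl}=2S.
$$
So the numerator of $\hat\sigma_t^2$ in (2.2) equals $(n-1)(n-2)S$. This proves Proposition 1.

For Proposition 2, let $\Gamma$ be the matrix obtained by stacking $\Gamma_1,\dots,\Gamma_T$. Then $t(T-t)A_t=\Gamma'(\mathcal L_t\otimes I_p)\Gamma$, where $\mathcal L_t$ is the Laplacian of the complete bipartite graph on $[1,t]$ and $(t,T]$. Its kernel consists of the constant vectors, and its other eigenvalues belong to $\{t,T-t,T\}$. With $x_t=\min(t,T-t)/T$ and $A=\Gamma'\{(TI_T-\mathbf 1\mathbf 1')\otimes I_p\}\Gamma$, it follows that
$$
x_tA\preceq t(T-t)A_t\preceq A. \tag{A.1}
$$
The trace of a product of two positive semidefinite matrices is monotone in each factor. Hence $R_{st}=\operatorname{tr}(\bar A_s\bar A_t)\ge x_sx_t$, and
$$
\lambda_{\max}(R)\ge x'Rx/|x|^2\ge|x|^2\ge(T^2-1)/(12T)\ge(T-1)/12.\qquad\square
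$$

### A.2. Gaussian Approximation

For $y=(y_0,y_*)\in\mathbb R\times\mathbb R^\nu$, define
$$
\rho(y)=|y_*|/\sqrt\nu,\qquad g(y)=y_0/\rho(y),\qquad \|y\|=|y_0|+\rho(y),
$$
$$
d(y,z)=|y_0-z_0|+|\rho(y)-\rho(z)|\le\|y-z\|.
$$
Let $w^1,\dots,w^\nu$ be an orthonormal basis of the range of $\Pi$. For a symmetric matrix $B$, let $Y(B)\in\mathbb R^{1+\nu}$ have coordinates
$$
Y_a(B)=\sum_{i<j}w^a_{ij}Z_i'BZ_j,\qquad a=0,\dots,\nu.
$$
By Proposition 1, $\hat M_t/\hat\sigma_t=g(Y(\bar A_t))$ under $H_0$. Also $\operatorname{Cov}\{Y_a(B),Y_{a'}(\tilde B)\}=1_{\{a=a'\}}\operatorname{tr}(B\tilde B)$.

Let $W(B)$ be the centered Gaussian process with this covariance. Its coordinates are independent isonormal processes, so $W$ extends to any Hilbert space containing the symmetric matrices. For a unit vector $B$, $g(W(B))$ has the $t_\nu$ distribution.

We use three standard facts, each uniformly in $\nu\ge5$.

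**(F1)** For a unit vector $B$, $P\{\rho(W(B))\le\eta\}\le C\eta^5$. This follows from the bound $P(\chi^2_\nu\le\nu\eta^2)\le(e\eta^2)^{\nu/2}$.

**(F2)** Over any $L^C$ vectors $B$ of norm at most $\eta$, $\max\|W(B)\|=O_p(\eta\sqrt{\log L})$. This follows from Gaussian concentration.

**(F3)** Suppose $E\|V(t)-V(s)\|^4\le a^2(t-s)^2$ on an interval of length $b$, where the index is an integer or $V$ has continuous paths. Then $E\sup_{s,t}\|V(t)-V(s)\|^4\le Ca^2b^2$. Indeed, at level $i$ of dyadic chaining there are $O(2^i)$ increments, and their maximum has $L_4$ norm at most $C\sqrt{ab}\,2^{-i/4}$.

**Lemma 1.** *Under (A1), for every array $w$ and symmetric $B$,*
$$
E\Big(\sum_{i<j}w_{ij}Z_i'BZ_j\Big)^4\le C|w|^4\|B\|_F^4. \tag{A.2}
$$
*Hence $E\|Y(B)\|^4\le C\|B\|_F^4$. If $\|B\|_F=1$, then $E\{\rho^2(Y(B))-1\}^2\le C/n$.*

*Proof.* For martingale differences, Burkholder's inequality gives $\|\sum_jd_j\|_{L_4}^2\le C\sum_j\|d_j\|_{L_4}^2$. Take $d_j=Z_j'BS_j$ with $S_j=\sum_{i<j}w_{ij}Z_i$. Applying (A1) conditionally on $S_j$, and then the same inequality to each $(BS_j)_l$, we get
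$$
\|d_j\|_{L_4}^2\le C\sum_l\|(BS_j)_l\|_{L_4}^2\le C\|B\|_F^2\sum_{i<j}w_{ij}^2.
$$
This proves (A.2), without using that the $Z_i$ are identically distributed. The second claim follows by Minkowski's inequality.

By Proposition 1, $\rho^2(Y(B))$ is a U-statistic of order four. It has mean one, and by (A.2) its kernel has a bounded second moment. Its variance is therefore at most $C/n$. $\square$

The next lemma combines Lindeberg replacement with Gaussian integration by parts, in the manner of Nourdin, Peccati and Reinert (2010). Its second bound is free of $n$.

**Lemma 2.** *Assume (A1). Let $B_1,\dots,B_M$ be symmetric, with $\|B_k\|_F=1$ and $\|B_k\|_{op}\le\epsilon\le1$. There is a coupling with*
$$
E\max_kd\{Y(B_k),W(B_k)\}\le CM(\epsilon^{1/3}+n^{-1/6}).
$$
*If the components of $Z_i$ are independent, the bound can be replaced by $CM\epsilon^{1/42}$.*

*Proof.* Let $V\in\mathbb R^D$ collect the variables $Y_a(B_k)$. In Case I we include only $a=0$, so $D=M$. In Case II the components of $Z_i$ are independent and we include all $a$, so $D\le Mn^2$. Let $V^G$ be the same vector computed from standard normal $Z_i$. Let $V^*$ collect the corresponding $W_a(B_k)$.

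Let $\varphi$ be 1-Lipschitz, and let $\varphi_\eta$ be its convolution with $N(0,\eta^2I_D)$. Then $|\varphi-\varphi_\eta|\le\eta\sqrt D$. The second and third derivatives of $\varphi_\eta$ in unit directions are bounded by $C/\eta$ and $C/\eta^2$.

In Case I, replace the $Z_i$ by normal vectors one at a time. The part $\Delta_i$ of $V$ that involves $Z_i$ is linear in $Z_i$. So the Taylor terms of order at most two have the same expectation before and after replacement. By (A.2), $E|\Delta_i|^3\le C(D/n)^{3/2}$. Therefore
$$
|E\varphi_\eta(V)-E\varphi_\eta(V^G)|\le CD^{3/2}n^{-1/2}\eta^{-2}.
$$

In Case II, replace the $z_{il}$ one at a time. The part $\Delta_{il}$ that involves $z_{il}$ has coordinates $z_{il}\sum_{j\ne i}w_{ij}^a(B_kZ_j)_l$. As in Lemma 1, $E|\Delta_{il}|^3\le C\iota_{il}^{3/2}$, where
$$
\iota_{il}=\sum_{a,k}\sum_{j\ne i}(w^a_{ij})^2(B_k^2)_{ll}\le D\epsilon^2,\qquad \sum_{i,l}\iota_{il}=2D.
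$$
So the replacement error is at most $CD^{3/2}\epsilon\eta^{-2}$.

In both cases $V^G_r=\zeta'\Theta_r\zeta$, where $\zeta$ is standard normal and $\Theta_r$ is symmetric with $\operatorname{tr}\Theta_r=0$, $\|\Theta_r\|_F\le1$ and $\|\Theta_r\|_{op}\le\epsilon$. Put $\tau_{rs}=2\zeta'\Theta_r\Theta_s\zeta$. For smooth $\psi$, integration by parts gives
$$
E\{V_r^G\psi(V^G)\}=\sum_sE\{\tau_{rs}\partial_s\psi(V^G)\}.
$$
Moreover $E\tau_{rs}=\operatorname{Cov}(V_r^*,V_s^*)$ and $\operatorname{Var}(\tau_{rs})\le8\epsilon^2$. With $V^*$ independent of $V^G$, it follows that
$$
\Big|\frac d{dv}E\varphi_\eta(\sqrt v\,V^G+\sqrt{1-v}\,V^*)\Big|
\le\tfrac12\sup\|\nabla^2\varphi_\eta\|_F\,E\|\tau-E\tau\|_F\le CD^{3/2}\epsilon/\eta.
$$

Put $\theta=\max(\epsilon,n^{-1/2})$ in Case I and $\theta=\epsilon$ in Case II. The choice $\eta=\sqrt D\,\theta^{1/3}$ yields $|E\varphi(V)-E\varphi(V^*)|\le CD\theta^{1/3}$. By Kantorovich–Rubinstein duality, there is a coupling with $E|V-V^*|\le CD\theta^{1/3}$.

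In Case I, both $\rho(Y(B_k))$ and $\rho(W(B_k))$ are within $Cn^{-1/2}$ of one in mean. This proves the first bound. Case II gives the bound $CMn^2\epsilon^{1/3}$. For the last assertion, use Case I if $n\ge\epsilon^{-1/7}$ and Case II otherwise. $\square$

### A.3. The Covariance Structure

For an interval $I$ of integers, put $B_I=\sum_{r\in I}\Gamma_r'\Gamma_r$ and $G_I=\sum_{r\in I}\Gamma_r$. Then
$$
\operatorname{tr}(B_IB_{\tilde I})=\sum_{r\in I,\,s\in\tilde I}\|\Xi_{rs}\|_F^2,\qquad |I|\le\|B_I\|_F^2\le2K|I|. \tag{A.3}
$$
We also use the inequality
$$
\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|, \tag{A.4}
$$
which holds in any normed space.

**Lemma 3.** *Under (A2), for $1\le s\le t\le T/2$,*
$$
\|tA_t-B_{[1,t]}\|_F\le C\sqrt t\,(t/T)^{1/4},\qquad \|\bar A_t\|_{op}\le Ct^{-\gamma},\qquad \|\bar A_t-\bar A_s\|_F^2\le C(t-s)/t.
$$

*Proof.* The matrix $B_I$ has the same operator norm as the block matrix $(\Xi_{rs})_{r,s\in I}$. Bounding row sums gives $\|B_I\|_{op}\le C|I|^{1/2-\gamma}$. Also $\|G_IG_I'\|_F\le C|I|^{3/2-\gamma}$, so
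$$
\|G_I'G_{\tilde I}\|_F=\operatorname{tr}^{1/2}(G_IG_I'G_{\tilde I}G_{\tilde I}')\le C(|I||\tilde I|)^{3/4-\gamma/2}.
$$
With $D_t=G_{[1,t]}'G_{(t,T]}$, we have
$$
tA_t=B_{[1,t]}+\frac t{T-t}B_{(t,T]}-\frac{D_t+D_t'}{T-t}. \tag{A.5}
$$
This gives the first bound.

By (A.3), the sum of the first two terms in (A.5) has Frobenius norm at least $\sqrt t$. The last term has norm at most $C\sqrt t\,T^{-\gamma}$. Hence $\|tA_t\|_F\ge\sqrt t/2$. The second bound now follows from
$$
0\preceq tA_t\preceq2B_{[1,t]}+\frac{2t}{T-t}B_{(t,T]}.
$$

Finally, $D_t-D_s=G_{(s,t]}'G_{(t,T]}-G_{[1,s]}'G_{(s,t]}$. So (A.5) gives
$$
\|tA_t-sA_s\|_F\le C\{(t-s)^{1/2}+(t-s)T^{-1/2}+(t-s)^{3/4}T^{-1/4}\}\le C\sqrt{t-s}.
$$
The third bound follows from (A.4). $\square$

We now divide the time axis. Put
$$
\ell=\lceil(\log L)^2\rceil,\qquad \delta=1/\lceil L^3\rceil,\qquad t_k=\lfloor e^{k\delta}\rfloor.
$$
*Block* $j\ge0$ consists of the integers $t\le T/2$ in $(e^{j-1},e^j]$. It is *interior* if $2\ell<j\le L-\ell$, and *marginal* otherwise. There are $O(\ell)$ nonempty marginal blocks.

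The *left cells* are $I_k=(t_{k-1},t_k]$ for $\ell<k\delta\le\lfloor L\rfloor-\ell$. The *right cells* are their images under $r\mapsto T+1-r$. There are $O(L^4)$ cells. A cell containing $s$ has size of order $\delta s^*$, where $s^*=\min(s,T+1-s)$. We write $k\in\mathcal K_j$ if $j-1<k\delta\le j$, and call $k$ interior if block $j$ is interior.

The next lemma shows that the correlations are close to those of an Ornstein–Uhlenbeck process on most blocks. This is why no rate is needed for the tail of $\sum_k\phi(k)$.

**Lemma 4.** *Assume (A2). In a Hilbert space $\mathcal H$ containing the symmetric matrices, there are unit vectors $\omega_k$, indexed by the interior $k$, with the following properties.*

*(i) $\langle\omega_k,\omega_l\rangle=e^{-|s_k-s_l|/2}$, where $s_k=k\delta+O(1)$ and $0<s_{k+1}-s_k\le C\delta$.*

*(ii) $\sum_{j\ \mathrm{interior}}\max_{k\in\mathcal K_j}\|\bar A_{t_k}-\omega_k\|_{\mathcal H}^2\le C\log L$.*

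*The same holds for the reversed series, with vectors orthogonal to all the $\omega_k$.*

*Proof.* Let $l$ index all cells, left and right. Put $v_l=\|B_{I_l}\|_F^2\asymp|I_l|$ and $\mathbf b_l=B_{I_l}/\sqrt{v_l}$. Write the Gram matrix of the $\mathbf b_l$ as $I+\Omega$. By (A.3), $\Omega$ has zero diagonal and
$$
0\le\Omega_{kl}\le(v_kv_l)^{-1/2}\sum_{r\in I_k,\,s\in I_l}\phi(|r-s|).
$$
After enlarging the space, we can choose orthonormal $\mathbf e_l$ with $\mathbf b_k=\sum_l\{(I+\Omega)^{1/2}\}_{kl}\mathbf e_l$. Since $|\sqrt{1+a}-1|\le|a|$ for $a\ge-1$, every vector $x$ satisfies
$$
\Big\|\sum_lx_l(\mathbf b_l-\mathbf e_l)\Big\|_{\mathcal H}\le|\Omega x|.
$$

Fix an interior $k$. Let $V_k\asymp t_k$ be the sum of $v_l$ over the left cells $l\le k$. Put $x_l=\sqrt{v_l/V_k}$ for these cells and $x_l=0$ for all others. Define $\omega_k=\sum_lx_l\mathbf e_l$ and $s_k=\log V_k$. Then (i) holds. The same construction on the right cells gives an orthogonal family.

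We have $\sum_lx_l\mathbf b_l=B_{(e^\ell,t_k]}/\sqrt{V_k}$. Lemma 3, (A.3) and (A.4) therefore give
$$
\|\bar A_{t_k}-\omega_k\|_{\mathcal H}\le Ce^{-\ell/4}+2|\Omega x|. \tag{A.6}
$$
Let $\Phi_l$ be the sum of $\phi(|r-s|)$ over $s\in I_l$ and $r\in(e^\ell,t_k]\setminus I_l$. Then $\Phi_l\le2K\min(|I_l|,t_k)$, so
$$
(\Omega x)_l^2\le\frac{\Phi_l^2}{v_lV_k}\le\frac{C\Phi_l}{\max(|I_l|,t_k)}.
$$
For $k\in\mathcal K_j$ it follows that
$$
|\Omega x|^2\le C\sum_{h=1}^{T-1}\phi(h)\beta_j(h),\qquad \beta_j(h)=\sum_{(r,s)}\frac1{\max(\delta s^*,e^j)}.
$$
The last sum is over pairs in different cells with $r\le e^j$ and $|r-s|=h$.

Put $\bar h=\min(h,T-h)$. The number of such pairs is at most $2e^j$. It is also at most $2(T-h)$, and at most $2h$ times the number of cells, hence at most $CL^4\bar h$. Moreover, if $e^j\le\bar h/2$, then $s=r+h$ and $s^*\ge\bar h/2$. These three observations give
$$
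\beta_j(h)\le C\min\{1,\ L^4\bar he^{-j},\ L^3e^j/\bar h\}.
$$
Thus $\sum_j\beta_j(h)\le C\log L$ for every $h$. Since $\sum_h\phi(h)\le K$ and $Le^{-\ell/2}\to0$, (ii) follows from (A.6). $\square$

### A.4. The Maximum of a Student Process

Write $J=J_\nu$, $q(y)=1+y^2/\nu$ and $Q=q^{(\nu-3)/2}$. Then $J'\asymp Q$, uniformly in $\nu\ge5$. Let $f=c_\nu q^{-(\nu+1)/2}$ and $F$ be the density and distribution function of $t_\nu$, and put $\bar F=1-F$.

**Lemma 5.** *Let $\nu\ge5$ and $u$ depend on $T$, with $J(u)\asymp L$. Then*
$$
u\to\infty,\qquad u\le CL^{1/3},\qquad \bar F(u)\le C/(u^2L),\qquad \bar F(u/4)\le CL^{-1/24}.
$$
*Moreover, $u_\pm=u(1+L^{-0.04})^{\pm1}$ satisfy $J(u_\pm)/J(u)\to1$.*

*Proof.* The first two claims follow from $y^2/5\le Q(y)\le e^{y^2/2}$. For $y>0$,
$$
\bar F(y)\le\frac1y\int_y^\infty xf(x)\,dx=\frac1{y\,q(y)J'(y)}. \tag{A.7}
$$
Since $J'$ increases on $[0,\infty)$, we also have $J(u)\le4u^{-1}\int_0^uyJ'(y)\,dy\le5q(u)J'(u)/u$. Together these give $\bar F(u)\le5/\{u^2J(u)\}$.

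For $\theta\ge1$, Bernoulli's inequality gives $Q(\theta y)\le Q(y)^{\theta^2}$. As $Q(u)\ge cJ(u)/u\ge cL^{2/3}$, (A.7) yields $\bar F(u/4)\le CQ(u)^{-1/16}\le CL^{-1/24}$.

Finally, $Q(u)\le Q(u/2)^4\le\{CJ(u)/u\}^4\le CL^4$, and $J(v)\le J(\theta v)\le\theta Q(v)^{\theta^2-1}J(v)$ for $v>0$. Apply this with $\theta=1+L^{-0.04}$ and $v\in\{u_-,u\}$. $\square$

Exponential limits for high-level passage times are classical for a fixed one-dimensional diffusion (Berman, 1964). Here the process is a function of a diffusion whose dimension may change with $T$, so we argue directly.

**Lemma 6.** *Let $U$ have $\nu+1$ independent stationary Ornstein–Uhlenbeck coordinates with covariance $e^{-|s|/2}$, where $\nu\ge5$ may depend on $T$. If $L/J(u)\to\lambda\in(0,\infty)$ and $\Lambda/L\to1$, then*
$$
P\Big\{\sup_{0\le s\le\Lambda}g(U(s))\le u\Big\}\to e^{-\lambda/2}.
$$

*Proof.* The generator of $U$ is $\mathcal A=\frac12\Delta-\frac12y\cdot\nabla$. Almost surely $U$ never visits $\{y_*=0\}$. Off this set, direct differentiation gives
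$$
y\cdot\nabla g=0,\qquad |\nabla g|^2=\frac{\nu\,q(g)^2}{|y|^2},\qquad \Delta g=-\frac{(\nu-3)\,g\,q(g)}{|y|^2}.
$$
Since $1/J'=\nu q^2f/(\nu-1)$, every smooth $\psi$ satisfies
$$
\mathcal A(\psi\circ g)=\frac{\nu-1}{|y|^2}\cdot\frac{(\psi'/J')'}{2f}(g).
$$
Also $\mathcal A\log|y|^2=(\nu-1)/|y|^2-1$. Define
$$
\psi(v)=2\int_v^uF(x)J'(x)\,dx,\qquad \Psi(y)=\psi\{\min(g(y),u)\}+\log(|y|^2/\nu).
$$
Then $\mathcal A\Psi=-1$ on $\{g<u\}$. By (A.7), $\psi$ is bounded on $(-\infty,u]$ for each $T$.

By (A.7) again, $\bar F(x)J'(x)\le C/(1+x)$ for $x\ge0$. We have $\psi(0)=2J(u)-2\int_0^u\bar FJ'$ and
$$
E\big|\psi\{\min(g(U(0)),u)\}-\psi(0)\big|=2\int_{-\infty}^0F^2J'+2\int_0^uF\bar FJ'\le C\log(2+u).
$$
Consequently,
$$
E|\Psi(U(0))-2J(u)|\le C\log L. \tag{A.8}
$$

The process $\log(|U|^2/\nu)$ has a bounded second moment at time zero. Its drift is $(\nu-1)/|U|^2-1$, whose second moment is $2/(\nu-3)$. Its expected quadratic variation on $[0,1]$ is $4/(\nu-1)$. By Doob's inequality, its supremum in absolute value over a unit interval has a bounded second moment. Summing over unit intervals gives, for $0<\theta\le1$,
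$$
E\sup_{s\ge0}e^{-2\theta s}\log^2(|U(s)|^2/\nu)\le C/\theta. \tag{A.9}
$$

Let $\tau=\inf\{s:g(U(s))>u\}$, fix $x>0$, and put $\theta=x/\{2J(u)\}$. Itô's formula gives
$$
E\Psi(U(0))-E\{e^{-\theta\tau}\Psi(U(\tau));\,\tau<\infty\}=E\int_0^\tau e^{-\theta s}\{1+\theta\Psi(U(s))\}\,ds,
$$
where localization is removed by (A.9) and the boundedness of $\psi$.

The $\psi$ term vanishes at time $\tau$, so the second term on the left is $O(\sqrt L)$ by (A.9). By (A.8) and stationarity, replacing $\Psi$ by $2J(u)$ in the other two terms costs $O(\log L)$. Therefore
$$
2J(u)+O(\sqrt L)=(1+x)\,\theta^{-1}(1-Ee^{-\theta\tau}).
$$
This shows that $Ee^{-x\tau/\{2J(u)\}}\to1/(1+x)$. Hence $\tau/\{2J(u)\}$ converges to the standard exponential law, and the lemma follows. $\square$

### A.5. Proof of Theorem 1

Fix $\lambda\in(0,\infty)$ and define $u$ by $J(u)=L/\lambda$. By monotonicity in $\lambda$, (2.4) follows once we show that $P(\hat{\mathscr M}\le u)\to e^{-\lambda}$.

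Call $t$ *high* if $|Y_0(\bar A_t)|\ge u\rho(Y(\bar A_t))$. This includes the case $\hat\sigma_t=0$. Put $\varepsilon_j=e^{-\gamma j/42}+L^{-9/2}$. By (A3) and Lemmas 2 and 3, any $M$ time points in blocks of index at least $j$, from either half, admit a coupling with
$$
E\max_td\{Y(\bar A_t),W(\bar A_t)\}\le CM\varepsilon_j. \tag{A.10}
$$

**Step 1: marginal blocks.** For a marginal block $j\ge1$, put $i=\min(j,\ell)$, $M=i^{18}$ and $\eta=i^{-4}$. Split the block into at most $M$ intervals of diameter at most $e^j/M$, and select one point in each.

By Lemmas 1 and 3, (F3) and (A.10), outside an event of probability at most $C\{(M\eta^4)^{-1}+M\varepsilon_j/\eta\}$, every $Y(\bar A_t)$ in the block is within $d$-distance $2\eta$ of the Gaussian vector $w$ at a selected point. If $t$ is high, then either $\rho(w)\le4\eta$ or $|g(w)|\ge u/4$. By (F1) and Lemma 5,
$$
P(\text{block }j\text{ contains a high point})\le C\{i^{-2}+i^{22}\varepsilon_j+i^{18}L^{-1/24}\}.
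$$
The sum over marginal blocks $j\ge j_0$ has upper limit at most $C\sum_{j\ge j_0}(j^{-2}+j^{22}e^{-\gamma j/42})$. This tends to zero as $j_0\to\infty$.

It remains to consider a fixed $t$. For every $\eta>0$,
$$
P(t\text{ is high})\le P\{\rho(Y(\bar A_t))\le\eta\}+(u\eta)^{-2}.
$$
The second term tends to zero. The upper limit of the first tends to zero as $\eta\downarrow0$, under each option in (A3):

- If $n\to\infty$, this follows from Lemma 1.
- Under (b), $\|\bar A_t\|_{op}\to0$, so it follows from Lemma 2 and (F1).
- Under (c), we use the inequality of Carbery and Wright (2001). A nonzero polynomial $\mathcal P$ of degree at most four in a random vector with log-concave density satisfies $P(|\mathcal P|\le xE|\mathcal P|)\le Cx^{1/4}$, with an absolute constant. Take $\mathcal P=\rho^2(Y(\bar A_t))$, which has mean one.

Thus, with probability tending to one, no marginal block contains a high point.

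**Step 2: coupling on the interior blocks.** By Lemmas 1 and 3 and (F3), the oscillation of $Y(\bar A_t)$ on a cell has fourth moment at most $C\delta^2$. There are $O(L^4)$ cells. Applying (A.10) to the interior grid points of both halves together gives
$$
\max_k\max_{t\in I_k}d\{Y(\bar A_t),W(\bar A_{t_k})\}=O_p(L^{-1/2}). \tag{A.11}
$$

Extend $W$ to $\mathcal H$. By Lemma 4(i), we can write $W(\omega_k)=U(s_k)$, where $U$ is the process of Lemma 6. We consider $U$ on the interval spanned by the $s_k$, whose length is $L\{1+o(1)\}$. The reversed half gives an independent process $U^\dagger$ of the same kind. By (F3),
$$
\max_k\sup_{s_k\le s\le s_{k+1}}\|U(s)-U(s_k)\|=O_p(L^{-1/2}). \tag{A.12}
$$
We assign each time $s$ to the largest $k$ with $s_k\le s$, and to the block of that $k$. Lemmas 3 and 4 also give
$$
\|\bar A_{t_k}-\bar A_{t_l}\|_F^2+\|\omega_k-\omega_l\|_{\mathcal H}^2\le C|k-l|\delta. \tag{A.13}
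$$

**Step 3: exceptional blocks.** Call an interior block $j$ *bad* if $\max_{k\in\mathcal K_j}\|\bar A_{t_k}-\omega_k\|_{\mathcal H}^2>L^{-0.9}$, and *good* otherwise. By Lemma 4(ii), there are $O(L^{0.9}\log L)$ bad blocks.

In each bad block, select $O(u^2\log^2L)$ indices so that every $k$ in the block has a selected $l$ with $|k-l|\delta\le(u\log L)^{-2}$. We now use (A.11)–(A.13), (F2) and $u\le CL^{1/3}$. They show that all values $Y(\bar A_t)$ and $U(s)$ on bad blocks lie, uniformly, within $d$-distance $o_p(1/u)$ of a selected vector $W(\bar A_{t_l})$ or $W(\omega_l)$.

Let $u_\pm$ be as in Lemma 5. Outside an event of vanishing probability, if one of these values $y$ satisfies $|y_0|\ge u_-\rho(y)$, then a selected vector $w$ satisfies $|w_0|+1\ge u_-\rho(w)$. Each selected $w$ is standard normal. A shift of $w_0$, Hölder's inequality and Lemma 5 give
$$
P\{|w_0|+1\ge u_-\rho(w)\}\le2E\big[e^{w_0-1/2}1_{\{g(w)\ge u_-\}}\big]\le C\bar F(u_-)^{0.99}\le Cu^{-2}L^{-0.98}.
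$$
The union bound over all selected vectors is $O(L^{-0.08}\log^3L)$. So, with probability tending to one, the bad blocks contain no high point and $g(U(s))<u_-$ throughout them.

**Step 4: good blocks.** Select $O(L^{1.7}\log^2L)$ interior indices so that every interior $k$ has a selected $l$ with $|k-l|\delta\le L^{-0.7}(\log L)^{-2}$. By (F1), the probability that $\rho(U(s_l))\le2L^{-0.35}$ for some selected $l$ is $O(L^{-0.05}\log^2L)$. By (A.12), (A.13) and (F2), it follows that
$$
P\Big\{\inf_s\rho(U(s))\ge L^{-0.35}\Big\}\to1.
$$

On good blocks, (F2) gives $\max_k\|W(\bar A_{t_k})-W(\omega_k)\|=O_p(L^{-0.45}\sqrt{\log L})$. Combine this with (A.11) and (A.12). With probability tending to one, $d\{Y(\bar A_t),U(s)\}\le L^{-0.4}$ whenever $t\in I_k$ and $s$ is assigned to the same index $k$ of a good block. For all such pairs we then have $\hat\sigma_t>0$ and
$$
\frac{\hat M_t}{\hat\sigma_t}=\frac{g(U(s))+\theta_1}{1+\theta_2},\qquad |\theta_1|,|\theta_2|\le L^{-0.05}.
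$$
Hence $g(U(s))\le u_-$ implies $\hat M_t/\hat\sigma_t\le u$, which in turn implies $g(U(s))\le u_+$.

Steps 1, 3 and 4 show that all $\hat\sigma_t$ are positive with probability tending to one. Put $p_\pm=P\{\sup g(U)\le u_\pm\}\,P\{\sup g(U^\dagger)\le u_\pm\}$. The same steps give
$$
p_--o(1)\le P(\hat{\mathscr M}\le u)\le p_++o(1).
$$
By Lemmas 5 and 6, $p_\pm\to e^{-\lambda}$. $\square$

### A.6. Proofs of Corollaries 1 and 2

For fixed $\nu$, $J(u)\sim u^{\nu-2}/\kappa_\nu$ as $u\to\infty$. This gives Corollary 1(i).

Next, $(qQ/y)'=Q\,(1-2/\nu-y^{-2})$ and $c_\nu\to(2\pi)^{-1/2}$. Integrating from a large fixed point, we find that as $u,\nu\to\infty$,
$$
J(u)\sim\sqrt{2\pi}\,u^{-1}q(u)^{(\nu-1)/2},\qquad J'(u)/J(u)\sim u/q(u). \tag{A.14}
$$
Since $(a_Tb_T)^{-1}=b_T^{-2}+\nu^{-1}\to0$, the second relation gives $J(b_T+x/a_T)/J(b_T)\to e^x$. This proves (ii).

For (iii), take $u^2=2\log L+\log\log L+x$. By (A.14),
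$$
L/J(u)\sim\pi^{-1/2}e^{-x/2+r_T},\qquad r_T=\frac{u^2}2-\frac{\nu-1}2\log q(u).
$$
If $\xi<\infty$, then $r_T=u^4/(4\nu)+o(1)\to2\xi^2$. If $\xi=\infty$, then $r_T\ge c\min(u^4/\nu,u^2)\to\infty$.

The first claim in Corollary 2(i) is immediate from (2.4). At the critical value in (1.2), $J(u)\ge cu^3\ge cL^{3/2}$, which gives the second.

For Corollary 2(ii), let $t$ attain $\vartheta$. Under (2.1),
$$
H_{ij}(t)=M_t+a_i+a_j+Z_i'A_tZ_j,\qquad a_i=\frac{\mu'(\mathcal L_t\otimes I_p)\Gamma Z_i}{t(T-t)},
$$
where $\mu$ stacks the means. Since $\mathcal L_t\succeq0$, we have $\operatorname{Var}(a_i)\le\|A_t\|_{op}M_t\le\sqrt N\sigma_tM_t$. Hence $\hat M_t/\sigma_t=\vartheta+O_p(1+\sqrt\vartheta)$.

By Proposition 1, $\hat\sigma_t/\sigma_t=\rho(Y(\bar A_t))$ whatever the means are. By Lemma 1, this ratio is $O_p(1)$, and it tends to one in probability if $n\to\infty$. As $u_\alpha\to\infty$, both claims follow. $\square$

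### A.7. Proof of Proposition 3

(i) Fix $T$ and let $p\to\infty$. By Proposition 1 and the multivariate central limit theorem, each $\hat M_t/\hat\sigma_t$ converges to the $t_2$ distribution, whose tail at $T$ is at most $1/(2T^2)$. We can therefore choose $p$ so large that $P(\hat{\mathscr M}>T)\le1/T$. But $J_2(T)=2\operatorname{arsinh}(T/\sqrt2)\sim2L$, so (2.4) would give $P(\hat{\mathscr M}\le T)\to e^{-1/2}$.

(ii) Put $a=1-b\in(1/2,1)$, and rescale so that $\|\Sigma_t\|_F=1$. Then $\|B_I\|_F\asymp|I|^a$ and $\|G_I'G_{\tilde I}\|_F\le C(|I||\tilde I|)^{(1+a)/2}$. The calculation in Lemma 3 gives, for $s\le t\le T/2$,
$$
\|tA_t-B_{[1,t]}\|_F\le Ct^a(t/T)^{b/2},\qquad \|tA_t-sA_s\|_F\le C(t-s)^a.
$$
So $\|tA_t\|_F\ge ct^a$ for $t\le c_1T$, with a small constant $c_1$. Comparison with the split $\lfloor c_1T\rfloor$ through (A.1) extends this bound to all $t\le T/2$. By (A.4), $1-R_{st}\le C|\log(t/s)|^{2a}$. The matrix $R$ does not depend on $n$ or $p$.

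Let $G\sim N(0,R)$. Cover each half of the time axis by $O(L)$ intervals of a small fixed length on the logarithmic scale. On each interval, Slepian's inequality bounds the maximum of $G$ in distribution by that of a stationary Gaussian process with correlation $\exp(-2C|s|^{2a})$. By Pickands' theorem (Leadbetter, Lindgren and Rootzén, 1983, Theorem 12.2.9), the latter exceeds $u$ with probability $O(u^{1/a-1}e^{-u^2/2})$.

Define $u$ by $\sqrt{2\pi}\int_0^ue^{y^2/2}dy=L$, so that $Lue^{-u^2/2}=O(1)$. Then
$$
P\Big(\max_tG_t\ge u\Big)\le Cu^{1/a-2}\to0.
$$

Now fix $T$ and let $n,p\to\infty$. Since $\|\bar A_t\|_{op}\le p^{-1/2}$, Lemma 2 gives $\hat{\mathscr M}\to\max_tG_t$ in distribution. Also $J_\nu^{-1}(L)\to u$. So if $n$ and $p$ grow fast enough with $T$, then $P\{\hat{\mathscr M}\le J_\nu^{-1}(L)\}\to1$, whereas (2.4) would give the limit $e^{-1}$. $\square$

### A.8. Proof of Theorem 2

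Under $H_0^*$ the group means cancel in $X_{ir}-X_{is}$, so again $H_{ij}(t)=Z_i'A_tZ_j$. Redefine $\Pi=I_N-w^0w^{0\prime}$, which has rank $\nu=N-1\ge5$. With $S_t=\hat M_t/\tilde\sigma_t=\sqrt N\langle w^0,H(t)\rangle/|H(t)|$, we have
$$
g(Y(\bar A_t))=S_t\{(N-1)/(N-S_t^2)\}^{1/2},
$$
and the right side is increasing in $S_t$.

In the analysis of $\max_tg(Y(\bar A_t))$, the particular projection entered only through the last bound of Lemma 1. For the present projection and $\|B\|_F=1$,
$$
\rho^2(Y(B))=\frac1{N-1}\Big\{\sum_{i<j}(Z_i'BZ_j)^2-Y_0^2(B)\Big\}.
$$
This has mean one. By (A.2), the first term is a bounded multiple of an order-two U-statistic with variance $O(1/n)$, and the second has variance $O(N^{-2})$. So that bound still holds, and the proof of Theorem 1 applies. $\square$
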